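# How much mean reversion can a random walk hide? Identification rates for heterogeneous persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

I consider the panel AR(1) model with individual-specific intercepts and persistence, where the errors are only required to have zero conditional mean. I ask how much mean reversion this model can attribute to data that are an exact random walk. With $T$ periods, the answer is of order $T^{-3/2}$. Any share below one of the population can be given persistence $1-cT^{-3/2}$ without changing the distribution of the data, so the share of unit roots is not identified in a panel of any length. Conversely, for a broad class of heterogeneous autoregressions with homoskedastic shocks, the sharp identified set of mean persistence has width $O(T^{-3/2})$. This order is therefore the exact worst case. Existing closed-form bounds are wider at the random walk by a factor of order at least $\sqrt T$, for every choice of instruments. I also find the exact rates for the variance and the CDF of persistence at the random walk.

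## 1 Introduction

Whether earnings follow a random walk or revert to an individual mean matters for the risk that households face. Lee (2026) revisits this question in a model where persistence itself differs across individuals:
$$
Y_{t}=\gamma+\rho Y_{t-1}+\varepsilon_{t},\qquad E(\varepsilon_{t}\mid\gamma,\rho,Y^{t-1})=0,\qquad t=1,\dots,T. \tag{1}
$$
Here $(\gamma,\rho)$ is a random pair, $Y^t=(Y_0,\dots,Y_t)$, and the individual index is suppressed. Following the non-identification result of Chamberlain (2022), Lee characterizes the sharp identified set of $E(\rho)$ by an infinite-dimensional program and derives closed-form outer bounds. He computes a sharp set only in a small discrete design with $T\le5$, and finds it much narrower than the outer bounds.

This paper asks what the sharp set would be if the random walk view were exactly right. One might expect it to be $\{1\}$, since the data then contain neither heterogeneity nor predictability. One might also expect a width of order $1/T$, the rate at which a time series reveals a unit root. Both guesses are wrong, as I show in three steps.

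First, I construct a population in which any prescribed share $p<1$ of individuals revert to their own means at rate $cT^{-3/2}$, while the observed data are exactly a random walk with i.i.d. increments. The construction works for every increment distribution with a finite fourth moment and at least three support points. With two support points, the model is point-identified.

Second, I show that the sharp identified set of $E(\rho)$ has width $O(T^{-3/2})$, uniformly over a class of populations with arbitrary persistence distributions on $[0,1]$. The two results match whenever a positive share of the population has a unit root and the shocks take at least three values. Lee's closed-form bounds, in contrast, have width at least $2/(T+1)$ at the random walk.

Third, I turn to the variance and the CDF at the random walk. The largest variance of $\rho$ consistent with the data is of order $T^{-3}$. The upper bound on $P(\rho\le r)$ moves from zero to one as $1-r$ crosses the scale $T^{-3/2}$.

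To my knowledge, the order of the sharp set in (1) was not previously known. Earlier work obtains point identification by adding restrictions: Gaussian errors (Mavroeidis, Sasaki and Welch, 2015), stationary differences with variances independent of persistence (Pesaran and Yang, 2024), or strictly exogenous covariates (Tang and Yu, 2026). Ng (2008) estimates the share of unit roots under stronger assumptions than (1). Chernozhukov et al. (2013) study how identified sets shrink with $T$ for discrete regressors, and Beyhum et al. (2026) obtain exponentially small bias in likelihood models. The closest antecedent of my mechanism concerns a common $\rho$. At a unit root, the moment conditions of Ahn and Schmidt (1995) have a second solution if the error variance changes at a constant rate (Alvarez and Arellano, 2022; Sentana, 2024). Here the variance is constant, and the entire distribution of the data must be matched.

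Section 2 sets up the model. Section 3 treats the mean, Section 4 treats the variance and the CDF, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and motivating examples

A *structure* is a joint distribution of $(\gamma,\rho,Y^T)$ that satisfies (1), with integrable errors and $\rho\in[-1,1]$. It is *compatible* if it reproduces the observed distribution of $Y^T$. The sharp identified set $I_T$ collects the values of $E(\rho)$ over compatible structures. Mixtures of structures are structures, so $I_T$ is an interval, and $|I_T|$ denotes its length. I write
$$\delta=1-\rho,\qquad \Delta_t=Y_t-Y_{t-1}.$$

Let $e_1,e_2,\dots$ be i.i.d. with distribution $F$, mean zero and variance one. The data are a *random walk* if $\Delta_t=\sigma e_t$, where $\sigma>0$ is bounded and $(Y_0,\sigma)$ is independent of the shocks. The random walk is *standard* if $Y_0=0$ and $\sigma=1$.

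For the upper bound I consider a larger class, the restricted income profile process with heterogeneous persistence.

**Assumption 1.** The data are generated by $Y_t=\alpha+z_t$ and $z_t=\rho^*z_{t-1}+\sigma e_t$, where $(\alpha,\rho^*,\sigma,z_0)$ is independent of the shocks and $\rho^*\in[0,1]$. For constants $\underline\sigma>0$, $\bar\sigma$ and $\bar m$,
$$\underline\sigma\le\sigma\le\bar\sigma,\qquad E(e_t^8)\le\bar m,\qquad E[(1-\rho^*)^4z_0^8]\le\bar m .$$

The last condition allows both bounded and stationary initial deviations. Assumption 1 describes the observed distribution only. Competing structures need satisfy nothing beyond (1) and $|\rho|\le1$.

**Example 1 (Declining variance).** Let $Y_0=0$, and let the $\Delta_t$ be independent $N(0,r^{t-1})$ with $0<r<1$. Then $Y_t$ has a limit $Y_\infty$, and Gaussian regression gives
$$E(\Delta_{t+1}\mid Y^t,Y_\infty)=(1-r)(Y_\infty-Y_t).$$
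Both $(\gamma,\rho)=(0,1)$ and $(\gamma,\rho)=((1-r)Y_\infty,r)$ are compatible, so $I_T\supseteq[r,1]$ for every $T$. This is a distributional version of the second solution mentioned above. It shows that $I_T$ need not shrink when the variance of the data trends.

**Example 2 (Constant variance).** A standard random walk satisfies the classical bridge identity
$$E(\Delta_{t+1}\mid Y^t,Y_n)=\frac{Y_n-Y_t}{n-t},\qquad n>T.$$
The walk reverts to its own future value. This does not define a structure, because the rate of reversion changes with $t$.

## 3 Identification of the mean parameter

### 3.1 Failure of point identification

The first result shows that a random walk with constant variance can nevertheless conceal reversion at a constant rate.

**Theorem 1.** *Suppose that the data are a random walk, and that $F$ has a finite fourth moment and at least three support points. For every $p\in(0,1)$ there is $c\in(0,1]$, depending only on $F$ and $p$, with the following property. For every $T\ge1$ and $0<d\le cT^{-3/2}$, some compatible structure has*
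$$P(\rho=1-d)=p,\qquad P(\rho=1)=1-p,\qquad |\gamma-(1-\rho)Y_0|\le\bar\sigma T^{-1/2},$$
*where $\bar\sigma$ bounds $\sigma$.*

For a standard random walk, these coefficients lie in the support $[-3,3]\times[0,1]$ used in Lee's application. The equivalence is exact, so no cross-sectional sample size can distinguish this structure from the truth.

The exponent has a simple intuition. By Example 1, a martingale that reverts at rate $d$ loses a fraction of about $dT$ of its variance over the sample. One time series measures such a trend with noise of order $T^{-1/2}$. The two are comparable when $d$ is of order $T^{-3/2}$.

This intuition is not a proof. To form a share $p$ of the population, the mean-reverting group must have a likelihood ratio of at most $1/p$ on *every* path. For Gaussian data, the ratio in Example 1 has supremum $r^{-T(T-1)/4}$, which yields only $d$ of order $T^{-2}$. The proof instead adjusts the conditional distribution of the intercept after each observation. The adjustment makes the likelihood ratio and the conditional variance rotate around each other in the plane, which keeps both bounded.

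### 3.2 Width of the identified set

The upper bound rests on a family of moments that every compatible structure must share.

**Lemma 1.** *Suppose that $E(\Delta_s^4)<\infty$ for all $s$. Let $t\ge1$, $j\ge0$ and $t+j+2\le T$, and let $f$ be a square-integrable function of $Y^{t-1}$. Every compatible structure satisfies*
$$
E\big[f\rho^j\delta(\Delta_{t+1}^2-\rho\Delta_t^2)\big]=E\big[f(2\Delta_t\Delta_{t+j+2}-\Delta_t\Delta_{t+j+1}-\Delta_{t+1}\Delta_{t+j+2})\big]. \tag{2}
$$

The right side involves only the data. To average (2) over $m$ periods, define
$$
w_s=\frac{6s(m+1-s)}{m(m+1)(m+2)}\quad(0\le s\le m+1),\qquad \dot w_s=w_{s-1}-w_s\quad(1\le s\le m+1).
$$
Direct calculation gives
$$
\sum w_s=1,\qquad 0\le w_s\le\frac3{2m},\qquad\sum\dot w_s=0,\qquad\sum\dot w_s^2=\frac{12}{m(m+1)(m+2)}. \tag{3}
$$
For the block that starts after date $l$, define the level and the trend of the squared increments:
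$$
A=\sum_{s=1}^m w_s\Delta_{l+s}^2,\qquad D=\sum_{s=1}^m w_s(\Delta_{l+s+1}^2-\Delta_{l+s}^2)=\sum_{s=1}^{m+1}\dot w_s\Delta_{l+s}^2. \tag{4}
$$
By Lemma 1, the quantity
$$E[f\,q(\rho)\,\delta\,(\delta A+D)] \tag{5}$$
is point-identified for every square-integrable $f(Y^l)$ and every polynomial $q$ of degree at most $T-l-m-2$.

Choosing $q(\rho)$ close to $1/\delta$ and $f$ close to $1/A$ makes (5) close to $E(\delta)$. The term $D$ remains, and it is of order $T^{-3/2}$.

**Theorem 2.** *Under Assumption 1, for all $T\ge1$,*
$$|I_T|\le C\,T^{-3/2},$$
*where $C$ depends only on $(\underline\sigma,\bar\sigma,\bar m)$. If $F$ has at least three support points, then also*
$$|I_T|\ge c\,P(\rho^*=1)\,T^{-3/2},$$
*where $c>0$ depends only on $F$.*

The upper bound requires no separation of $\rho^*$ from one and no smoothness of its distribution. It also allows any dependence among $\alpha$, $\rho^*$ and $\sigma$. The lower bound shows that a group of random walkers of any fixed size determines the order of the width for the whole population.

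### 3.3 Comparison with closed-form bounds

The bounds in Theorem 1 and Proposition 2 of Lee (2026) are valid for every joint distribution that satisfies
$$
E\Big[\sum_{t=1}^T(\gamma+\rho Y_{t-1})\varepsilon_t\Big]=0,\qquad E(S_t\varepsilon_t)=0\quad(t=1,\dots,T), \tag{6}
$$
where the instruments $S_t$ are functions of $Y^{t-1}$ and include $(1,Y_{t-1})$ in the case of his Theorem 1.

**Proposition 1.** *For a standard random walk and any square-integrable instruments, every interval that is valid under (6) contains $[1-2/(T+1),\,1]$.*

At $T=15$, the length of Lee's panel, the lower endpoint is therefore at most $0.875$. More instruments cannot close the gap of order $\sqrt T$ relative to the sharp set. The missing information lies in restrictions such as (2), which interact the errors with the coefficients. The case $j=0$ already gives a closed-form bound that can be intersected with Lee's.

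**Proposition 2.** *Let $T\ge3$, and define $A$ and $D$ with $l=0$ and $m=T-2$. Suppose that $E(\Delta_s^4)$, $E(1/A)$ and $E(D^2/A)$ are finite. Let*
$$h_0=\sum_{t=1}^m w_tE(2\Delta_t\Delta_{t+2}-\Delta_t\Delta_{t+1}-\Delta_{t+1}\Delta_{t+2}).$$
*Then every compatible structure satisfies*
$$\Big|E(\rho)-1-E\Big(\frac D{2A}\Big)\Big|\le\sqrt{E\Big(\frac1A\Big)\Big[h_0+E\Big(\frac{D^2}{4A}\Big)\Big]}.$$
*For a standard Gaussian random walk, the right side is $O(T^{-3/2})$.*

## 4 Identification of the variance and the CDF

For a random walk, the results extend to other features of the distribution of $\rho$, and four moments suffice. Let $\mu_3=E(e_t^3)$ and
$$\tau^2=E(e_t^2-\mu_3e_t-1)^2=E(e_t^4)-1-\mu_3^2 .$$
Then $\tau=0$ exactly when $F$ has two support points, and $\tau^2=2$ for Gaussian shocks.

**Theorem 3.** *Suppose that the data are a standard random walk with $E(e_t^4)<\infty$. If $\tau=0$ and $T\ge3$, then $\rho=1$ almost surely in every compatible structure. If $\tau>0$, the following hold, with suprema taken over compatible structures.*

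*(i) The mean satisfies*
$$0<\liminf_{T\to\infty} T^{3/2}\sup E(1-\rho)\le\limsup_{T\to\infty} T^{3/2}\sup E(1-\rho)\le\sqrt3\,\tau.$$

*(ii) The variance satisfies*
$$0<\liminf_{T\to\infty} T^{3}\sup \operatorname{Var}(\rho)\le\limsup_{T\to\infty} T^{3}\sup\operatorname{Var}(\rho)\le12\tau^2.$$

*(iii) For $r_T<1$, $\sup P(\rho\le r_T)$ tends to one if $T^{3/2}(1-r_T)\to0$. It tends to zero if $T^{3/2}(1-r_T)\to\infty$.*

*(iv) For every $T$, the identified set of $P(\rho<1)$ contains $[0,1)$.*

Thus random walk data say essentially nothing about how many individuals are mean-reverting, but they sharply limit how fast those individuals revert.

## 5 Conclusion

In the AR(1) model with random coefficients, a unit root is identified up to a distance of order $T^{-3/2}$, and no population satisfying Assumption 1 has a wider identified set in order of magnitude. The rate comes from a link between mean reversion and trends in the variance, which the existing closed-form bounds do not use.

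The results concern identification. I make no claim about efficient estimation, and the polynomial behind Theorem 2 has large coefficients that would be costly in a sample. The exact constant in Theorem 3(i) and the rate with heterogeneous trends remain open.

## Appendix: Proofs

### A.1 Proof of Theorem 1

The proof uses three lemmas. The first reduces the problem to bounded increments, the second controls nearly Gaussian densities, and the third is the construction.

Call a distribution $G$ *$(L,S)$-regular* if it has mean zero, variance one and support in $[-L,L]$, and there is a function $s$ with $|s|\le S$ such that
$$\int s\,dG=\int xs\,dG=0,\qquad\int x^2s\,dG=1.$$

**Lemma 2.** *Under the conditions of Theorem 1, $F=\int F_\xi\,\nu(d\xi)$ for a probability measure $\nu$, where each $F_\xi$ is $(L_\xi,S)$-regular with a common $S\ge1$, and $\int L_\xi^2\,d\nu<\infty$.*

*Proof.* Take a bounded interval $J$ whose interior contains three support points. The functions $1,x,x^2$ are linearly independent in $L^2(F|_J)$. Hence there are bounded functions $f_0,f_1,f_2$, vanishing off $J$, with $\int x^jf_k\,dF=\mathbf 1(j=k)$ for $j,k\in\{0,1,2\}$.

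For $|y|\ge1$, put $\chi_y=f_0+yf_1+y^2f_2$, so that $|\chi_y|\le C_0y^2$ for some $C_0$. Let $N_y$ be the unit mass at $y$ minus the measure $\chi_yF$. It integrates $1$, $x$ and $x^2$ to zero.

Choose $R\ge1$ with $J\subset[-R,R]$ and $4C_0\int_{|y|>R}y^2F(dy)\le1$. Define
$$F_*=F-\int_{|y|>R}N_y\,F(dy),\qquad F_y=F_*+\frac{N_y}{4C_0y^2}\quad(|y|>R).$$
On $J$, these measures have densities with respect to $F$ that are at least $1/2$. Off $J$ they are nonnegative. They have mass one, mean zero and variance one, and their supports are bounded by $L_*=R$ and $L_y=|y|$. Dividing $f_2$ by the density on $J$ gives the required function $s$, with $|s|\le2\sup|f_2|$.

Let $\nu(dy)=4C_0y^2F(dy)$ on $|y|>R$, and put the remaining mass on the label $*$. Then $\int F_\xi\,d\nu=F$ and $\int L_\xi^2\,d\nu\le R^2+4C_0E(e_t^4)$. ∎

In the next two lemmas, $C$ denotes absolute constants.

**Lemma 3.** *Let $\pi=e^{-V}$ be a probability density with mean zero on a compact interval $J\supseteq[-\Lambda/2,\Lambda/2]$, where $\Lambda\ge2$. Suppose that $1/2\le V''\le3/2$ and $|V'''|\le\beta$. Let $v$ and $m_3$ be its second and third moments, and define*
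$$h(a)=a^2-v-\frac{m_3}{v}a,\qquad H=\int h^2\pi .$$
*Then $H\ge1/C$, $|m_3|\le C$, and $|m_3|\le C(\beta+e^{-\Lambda^2/64})$.*

*Proof.* Let $W=V-V(0)$ and $b_0=V'(0)$. If $b_0>0$, the zero mean gives
$$\tfrac12e^{-3/4}\le\int_{J\cap\{a<0\}}|a|e^{-W}da=\int_{J\cap\{a>0\}}ae^{-W}da\le b_0^{-2}.$$
The case $b_0<0$ is symmetric, so $|b_0|\le3$. Therefore
$$-3|a|+a^2/4\le W(a)\le3|a|+3a^2/4.$$
It follows that $\pi(a)\le Ce^{-a^2/8}$ on $J$ and that $\pi\ge1/C$ on $[-1,1]$. The first bound controls the moments. The second gives $H\ge1/C$, because $a^2$ is not affine on $[-1,1]$.

Write $V'(a)=b_0+V''(0)a+R(a)$, where $|R(a)|\le\beta a^2/2$. Integration by parts gives
$$V''(0)m_3+\int(a^2-v)R\,\pi=\int(a^2-v)V'\pi=\int2a\,\pi-\big[(a^2-v)\pi\big]_{\partial J}.$$
The integral involving $R$ is at most $C\beta$ in absolute value. The right side is at most $Ce^{-\Lambda^2/64}$ in absolute value. Since $V''(0)\ge1/2$, the last claim follows. ∎

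**Lemma 4.** *Fix $S\ge1$ and $\epsilon\in(0,1/2]$. There are $b\in(0,1)$ and $T_0$, depending only on $(S,\epsilon)$, with the following property. Let $T\ge T_0$, let $F_t$ be $(L_t,S)$-regular for $t=1,\dots,T$, and let $\eta>0$ satisfy*
$$\eta^2\sum_tL_t^2\le b^2T^{-1/2}.$$
*Then there is a distribution $Q$ of $(a_0,x_1,\dots,x_T)$ with $|a_0|\le T^{1/4}$ such that, writing $a_t=a_0-\eta(x_1+\dots+x_t)$ and $x^t=(x_1,\dots,x_t)$:*

*(a) $E_Q(x_{t+1}\mid a_0,x^t)=\eta a_t$ for $0\le t<T$;*

*(b) $E_Q(x_{t+1}\mid x^t)=0$ for $0\le t<T$;*

*(c) the density of $x^T$ with respect to $F_1\otimes\dots\otimes F_T$ lies in $[1-\epsilon,1+\epsilon]$.*

*Proof.* Put $\Lambda=T^{1/4}$ and $\omega=\theta/(S\sqrt T)$. The absolute constant $\theta\le1/2$ is chosen in Step 3, and $b\le1/10$ is chosen in Step 4. With $\ell_t=\eta L_t$, the hypothesis implies
$$
\max_t\ell_t\le bT^{-1/4},\quad\sum\ell_t\le bT^{1/4},\quad\sum\ell_t^2\le b^2T^{-1/2},\quad\sum\ell_t^3\le b^3T^{-3/4}. \tag{7}
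$$
Draw $a_0$ from the standard normal distribution truncated to $[-\Lambda,\Lambda]$. On every path with $|x_t|\le L_t$, the range
$$J_t=[-\Lambda,\Lambda]-\eta(x_1+\dots+x_t)$$
of $a_t$ contains $[-\Lambda/2,\Lambda/2]$ and lies in $[-2\Lambda,2\Lambda]$.

*Step 1: the induction hypothesis.* Suppose that $Q$ has been defined up to date $t$. Let $M_t$ be the density of $x^t$ with respect to $F_1\otimes\dots\otimes F_t$, with $M_0=1$. Let $\pi_t=e^{-V_t}$ be the density of $a_t$ given $x^t$, and let $v_t$ be its second moment. Define the complex number
$$\zeta_t=(M_t-1)+\mathrm i\,M_t(v_t-1)/\omega .$$
I show by induction that, on every path,
$$
\int a\,\pi_t=0,\qquad\tfrac12\le V_t''\le\tfrac32,\qquad|V_t'''|\le C_1T^{-3/4},\qquad|\zeta_t|\le\epsilon. \tag{8}
$$
The absolute constant $C_1$ is determined in Step 3. At $t=0$, we have $|v_0-1|\le C\Lambda e^{-\Lambda^2/2}$. Hence $\zeta_0\to0$ as $T\to\infty$, and (8) holds for large $T$.

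*Step 2: the transition.* Suppose that (8) holds at all dates up to $t<T$, and drop the subscript $t$. Then $M\in[1/2,3/2]$ and $|v-1|\le\omega\le1/2$. Take $m_3$, $h$ and $H$ from Lemma 3, and let $s$ be the function attached to $F_{t+1}$. Define
$$
\begin{aligned}
q(x)&=1+(v-1)s(x),\\
g(x)&=-\frac{\big[(v-1)^2+\omega^2(M-1)/M\big]\,s(x)}{H\,q(x)},\\
k(a,x)&=1+\frac{\eta ax}{v}+h(a)g(x).
\end{aligned}
$$
Then $q\in[1/2,3/2]$ and $|g|\le CS\omega^2\le C\theta/T$. For $a\in J_t$ and $|x|\le L_{t+1}$, and with primes denoting derivatives in $a$,
$$
|k-1|\le4b+CT^{-1/2},\qquad|k'|\le2\ell_{t+1}+CT^{-3/4},\qquad|k''|\le\frac{C\theta}T,\qquad k'''=0. \tag{9}
$$
These bounds do not use the third inequality in (8). For large $T$, they give $k\ge1/2$.

Given $(a_0,x^t)$, draw $x_{t+1}$ from
$$k(a_t,x)\,q(x)\,F_{t+1}(dx).$$
The measure $qF_{t+1}$ has mass one, mean zero and variance $v$. Moreover, $gq$ is proportional to $s$, so it is orthogonal to $1$ and $x$ under $F_{t+1}$. The transition is therefore a probability distribution with mean $\eta a_t$. This proves (a).

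The function $h$ is orthogonal to $1$ and $a$ under $\pi$, and $\int a^2h\,\pi=H$. Therefore
$$
\int k\,\pi\,da=1,\qquad\int ak\,\pi\,da=\eta x,\qquad\int a^2k\,\pi\,da=v+\frac{\eta xm_3}v+Hg(x).
$$
By the first equation, $x_{t+1}$ given $x^t$ has distribution $qF_{t+1}$, which proves (b). Bayes' rule gives $\pi_{t+1}(a-\eta x)=k(a,x)\pi(a)$, where $x=x_{t+1}$. By the second equation, $\pi_{t+1}$ has mean zero. By the third,
$$
M_{t+1}=Mq(x),\qquad v_{t+1}=v+Hg(x)+r_t,\qquad r_t=\frac{\eta xm_3}v-\eta^2x^2. \tag{10}
$$

*Step 3: the shape of $\pi_{t+1}$.* As a function of $a_0$, $V_{t+1}$ equals $a_0^2/2$, plus a constant, minus the sum of the functions $\log k$ from all transitions so far. Since $k\ge1/2$,
$$|(\log k)''|\le2|k''|+4|k'|^2,\qquad|(\log k)'''|\le12|k'k''|+16|k'|^3.$$
Summing over dates with (7) and (9) gives
$$|V_{t+1}''-1|\le C\theta+CT^{-1/2}$$
and
$$|V_{t+1}'''|\le C\Big[T^{-1}\Big(\sum\ell_j+T^{1/4}\Big)+\sum\ell_j^3+T^{-5/4}\Big]\le C_1T^{-3/4}.$$
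The last inequality defines $C_1$. Choose $\theta$ with $C\theta\le1/4$. Then the bound on $V''_{t+1}$ in (8) holds for large $T$.

*Step 4: the rotation.* Put $Z=M(v-1)$. By (10) and the definitions of $q$ and $g$,
$$M_{t+1}=M+Zs(x),$$
$$M_{t+1}(v_{t+1}-1)=Zq(x)+Mq(x)Hg(x)+M_{t+1}r_t=Z-\omega^2(M-1)s(x)+M_{t+1}r_t.$$
These two equations combine into
$$
\zeta_{t+1}=\big(1-\mathrm i\,\omega s(x)\big)\zeta_t+\mathrm i\,M_{t+1}r_t/\omega. \tag{11}
$$
The multiplier has modulus at most $(1+\theta^2/T)^{1/2}$, so a product of at most $T$ multipliers has modulus at most $2$. Also, $M_{t+1}\le3$.

By Lemma 3 and (8), $|m_3|\le CT^{-3/4}$ at every date up to $t$. Then (7) gives
$$\sum_{j\le t}|r_j|\le CT^{-3/4}\sum\ell_j+\sum\ell_j^2\le CbT^{-1/2}.$$
Iterating (11) yields
$$|\zeta_{t+1}|\le2|\zeta_0|+\frac6\omega\sum_{j\le t}|r_j|\le2|\zeta_0|+\frac{CbS}\theta .$$
Choose $b$ so that the last term is at most $\epsilon/2$. Then choose $T_0$ so that $2|\zeta_0|\le\epsilon/2$ and all earlier requirements on $T$ hold. This completes the induction. Finally, $|M_T-1|\le|\zeta_T|\le\epsilon$ proves (c). ∎

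**Proof of Theorem 1.** Choose $\epsilon\le1/2$ with $p\le(1-\epsilon)/(1+\epsilon)$. Take $\nu$ and $S$ from Lemma 2, and $(b,T_0)$ from Lemma 4. Set $K=\epsilon^{-1}\int L_\xi^2\,d\nu$, which is at least one.

First let $T\ge T_0$ and $d=\eta^2\le(b^2/K)T^{-3/2}$. Let $\mathcal E$ be the set of label sequences $\xi=(\xi_1,\dots,\xi_T)$ with $\sum_tL_{\xi_t}^2\le KT$. By Markov's inequality, $\nu^{\otimes T}(\mathcal E)\ge1-\epsilon$. For each $\xi\in\mathcal E$, Lemma 4 gives a distribution $Q_\xi$, and its explicit construction is measurable in $\xi$. Define
$$\Pi_1=\frac p{\nu^{\otimes T}(\mathcal E)}\int_{\mathcal E}Q_\xi\,\nu^{\otimes T}(d\xi).$$
This measure has mass $p$. The factor in front is at most $1/(1+\epsilon)$, so by (c) the $x^T$-marginal of $\Pi_1$ is dominated by $F^{\otimes T}$. Let $\Pi_0$ be $F^{\otimes T}$ minus that marginal. It is nonnegative and has mass $1-p$.

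Properties (a) and (b) are linear in the measure. Hence (a) and (b) hold under $\Pi_1$, and (b) holds under $\Pi_0$.

Draw $(Y_0,\sigma)$ independently from its given distribution, and set $\Delta_t=\sigma x_t$. Assign the coefficients as follows:

- On $\Pi_0$, set $(\gamma,\rho)=(0,1)$.
- On $\Pi_1$, set $\rho=1-d$ and $\gamma=dY_0+\sigma\eta a_0$.

On $\Pi_1$, we have $\gamma-dY_t=\sigma\eta a_t$. By (a), this is the conditional mean of $\Delta_{t+1}$ given $(Y_0,\sigma,a_0,x^t)$. Iterated expectations then give (1) on $\Pi_1$, and (b) gives (1) on $\Pi_0$. In the combined population, $x^T$ has distribution $F^{\otimes T}$, so the structure is compatible. Also, $|\eta a_0|\le T^{-1/2}$.

For $T<T_0$, apply the construction with $T_0$ periods and discard the later ones. The constant $c=b^2K^{-1}T_0^{-3/2}$ covers both cases. ∎

### A.2 Proof of Lemma 1

Let $\mathcal G_s$ be the $\sigma$-field generated by $(\gamma,\rho,Y^s)$, and let $u_s=\gamma-\delta Y_s$. By (1), $u_s=E(\Delta_{s+1}\mid\mathcal G_s)$ for $s<T$. Thus $u_s$ has a finite fourth moment, and all products below are integrable. Since $u_s=u_{s-1}-\delta\Delta_s$, iteration gives
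$$E(\Delta_{s+1+j}\mid\mathcal G_s)=\rho^ju_s.$$
The right side of (2) therefore equals
$$E\big[f\rho^j\{(2\rho-1)\Delta_tu_t-\Delta_{t+1}u_{t+1}\}\big]=E\big[f\rho^j\{(2\rho-1)\Delta_tu_t-u_t^2+\delta\Delta_{t+1}^2\}\big].$$
Substituting $u_t=u_{t-1}-\delta\Delta_t$ gives
$$(2\rho-1)\Delta_tu_t-u_t^2=u_{t-1}(\Delta_t-u_{t-1})-\delta\rho\Delta_t^2 .$$
The first term on the right has mean zero given $\mathcal G_{t-1}$, and $f\rho^j$ is $\mathcal G_{t-1}$-measurable. This proves (2). ∎

### A.3 Proof of Theorem 2

Here $C$ depends only on $(\underline\sigma,\bar\sigma,\bar m)$, and $\|\cdot\|_r$ is the $L^r$ norm. I use the following consequence of Burkholder's inequality: for martingale differences $X_t$ and $r\ge2$,
$$\Big\|\sum X_t\Big\|_r\le C_r\Big(\sum\|X_t\|_r^2\Big)^{1/2}.$$
Since $|I_T|\le2$, it suffices to prove the upper bound for $T\ge12$. Let $m=\lfloor T/6\rfloor$.

*Step 1: fluctuations of the squared increments.* Let $v^*=2\sigma^2/(1+\rho^*)$, so that $v^*\ge\underline\sigma^2$. I claim that, for $l\ge m$ and any constants $b_1,\dots,b_{m+1}$,
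$$
\Big\|\sum_sb_s(\Delta_{l+s}^2-v^*)\Big\|_4\le C\Big(\sum_sb_s^2\Big)^{1/2}. \tag{12}
$$
Extend the shocks independently to $t\le0$, and write $\delta^*=1-\rho^*$. Define
$$\tilde\Delta_t=\sigma\sum_{j\ge0}c_je_{t-j},\qquad c_0=1,\qquad c_j=-\delta^*(\rho^*)^{j-1}\quad(j\ge1).$$
Then $\sum|c_j|\le2$ and $\sigma^2\sum c_j^2=v^*$.

If $\rho^*=1$, then $\Delta_t=\tilde\Delta_t$. Otherwise,
$$\Delta_t-\tilde\Delta_t=-\delta^*(\rho^*)^{t-1}(z_0-\tilde z_0),\qquad\tilde z_0=\sigma\sum_{j\ge0}(\rho^*)^je_{-j}.$$
Assumption 1 and Burkholder's inequality bound the $L^8$ norm of $\sqrt{\delta^*}(z_0-\tilde z_0)\mathbf 1(\rho^*<1)$. Also, $\delta^*(\rho^*)^{2(t-1)}\le1/t$. Hence $\|\Delta_t-\tilde\Delta_t\|_8\le Ct^{-1/2}$. Since $\|\tilde\Delta_t\|_8\le C$, we obtain $\|\Delta_t\|_8\le C$ and
$$\|\Delta_t^2-\tilde\Delta_t^2\|_4\le Cm^{-1/2}\qquad(t>m).$$
By the Cauchy–Schwarz inequality, it is therefore enough to prove (12) for $\tilde\Delta$. Expand
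$$\sum_sb_s(\tilde\Delta_{l+s}^2-v^*)=\sigma^2\sum_{j,k}c_jc_k\sum_sb_s\{e_{l+s-j}e_{l+s-k}-\mathbf 1(j=k)\}.$$
For each $(j,k)$, the inner sum is a sum of martingale differences and has $L^4$ norm at most $C(\sum b_s^2)^{1/2}$. Minkowski's inequality, conditionally on $(\rho^*,\sigma)$, now gives (12).

*Step 2: removing the scale.* For $k=0,1,2,3$, define $A_k$ and $D_k$ by (4) with $l=(k+1)m$. By (3) and (12),
$$\|A_k-v^*\|_4\le Cm^{-1/2},\qquad\|D_k\|_4\le Cm^{-3/2}.$$
Let $\hat v=\max(A_0,\underline\sigma^2)$ and $R_k=1-A_k/\hat v$. Since $|\hat v-v^*|\le|A_0-v^*|$, we have $\|R_k\|_4\le Cm^{-1/2}$. Define
$$f_1=1/\hat v,\qquad f_2=R_1/\hat v,\qquad f_3=R_1R_2/\hat v .$$
Each $f_k$ is a function of $Y^{(k+1)m}$ with $\|f_k\|_2\le C$. The sum telescopes:
$$f_1A_1+f_2A_2+f_3A_3=1-R_1R_2R_3.$$

*Step 3: approximating $1/\delta$.* I approximate the target by an identified polynomial moment, a device also used by Davezies, D'Haultfœuille and Laage (2021) for the fixed effects logit model. Let $\kappa$ be the normalized Fejér kernel,
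$$\kappa(\cos\phi)=\Big(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big)^2.$$
It is a polynomial of degree $m-1$ with $\kappa(1)=1$. On $[-1,1]$ it satisfies
$$0\le\kappa\le1,\qquad(1-\rho)\kappa(\rho)\le2/m^2.$$
Thus $q(\rho)=(1-\kappa(\rho))/(1-\rho)$ is a polynomial of degree $m-2$. Since $6m\le T$, (5) applies to the blocks $k=1,2,3$. It shows that
$$\Psi=\sum_{k=1}^3E\big[f_k(1-\kappa(\rho))(\delta A_k+D_k)\big]$$
takes the same value in every compatible structure. In each of them,
$$|\Psi-E(\delta)|\le\frac2{m^2}+2E|R_1R_2R_3|+\sum_{k=1}^3E|f_kD_k|\le Cm^{-3/2}.$$
The middle expression depends only on the distribution of the data, and the last inequality is Hölder's. This proves the upper bound.

*Step 4: the lower bound.* The true coefficients $((1-\rho^*)\alpha,\rho^*)$ define a compatible structure. Conditionally on $\rho^*=1$, the data are a random walk. Replace this subpopulation by the structure of Theorem 1 with $p=1/2$ and $d=cT^{-3/2}$, and leave everyone else unchanged. The result is compatible, and it lowers $E(\rho)$ by $P(\rho^*=1)\,d/2$. ∎

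### A.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For a constant $k$, set $\rho=1-k$ and $\gamma=kY_T$. Then
$$\varepsilon_t=\Delta_t-k(Y_T-Y_{t-1}),$$
which has mean zero given $Y^{t-1}$. Every instrument restriction in (6) therefore holds. Moreover,
$$E\Big[\sum_t(\gamma+\rho Y_{t-1})\varepsilon_t\Big]=\sum_t\{k-k^2(T-t+1)\}=kT-k^2\,\frac{T(T+1)}2 .$$
This vanishes at $k=0$ and at $k=2/(T+1)$. A valid interval must contain both resulting values of $\rho$. ∎

**Proof of Proposition 2.** Lemma 1 with $f=1$ and $j=0$ gives $E[\delta(\delta A+D)]=h_0$. Completing the square,
$$E\Big[A\Big(\delta+\frac D{2A}\Big)^2\Big]=h_0+E\Big(\frac{D^2}{4A}\Big).$$
The Cauchy–Schwarz inequality gives the bound.

For a standard Gaussian random walk, $h_0=0$, and $\|D\|_4=O(T^{-3/2})$ by (3). The middle third of the weights exceed a constant times $1/m$. Hence $A$ is bounded below by a constant times an average of about $m/3$ squared normals, and $E(A^{-2})$ is bounded for large $T$. The stated order follows. ∎

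### A.5 Proof of Theorem 3

Let $T\ge3$, and take $l=0$ and $m=T-2$ in (4). For a random walk, the right side of (2) is zero. Thus $E(\delta^2A)=-E(\delta D)$ in every compatible structure.

In the notation of Section A.2, for $s\le T-1$,
$$E(\delta\Delta_s)=E(u_{s-1}-u_s)=E(\Delta_s)-E(\Delta_{s+1})=0.$$
Since also $\sum\dot w_s=0$, I may replace $D$ by
$$\tilde D=\sum_s\dot w_s(\Delta_s^2-\mu_3\Delta_s-1).$$
This variable has mean zero, and by (3) its variance is
$$n_T^2=\frac{12\tau^2}{T(T-1)(T-2)}.$$
Let $\mu$ and $\varsigma$ be the mean and the standard deviation of $\delta$. Then
$$
E(\delta^2A)=-\operatorname{Cov}(\delta,\tilde D)\le\varsigma\,n_T. \tag{13}
$$

If $\tau=0$, then $F$ has two support points, and neither is zero. Hence $A>0$, and (13) forces $\delta=0$ almost surely.

Now let $\tau>0$. Chernoff's bound, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\sum w_s^2\le3/(2m)$ give
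$$P(A<1-\epsilon)\le\exp\{-\epsilon^2m/(3E(e_t^4))\}.$$
With $\epsilon=T^{-1/4}$, this probability is $o(T^{-3})$. Since $\delta^2\le4$,
$$E(\delta^2A)\ge(1-\epsilon)\{\mu^2+\varsigma^2-4P(A<1-\epsilon)\}.$$
Put $\tilde n_T=n_T/(1-\epsilon)$. Combining the last display with (13) gives, uniformly over compatible structures,
$$\mu^2+(\varsigma-\tilde n_T/2)^2\le\tilde n_T^2/4+o(T^{-3}).$$
Hence $\mu\le\tilde n_T/2+o(T^{-3/2})$ and $\varsigma\le\tilde n_T+o(T^{-3/2})$. These are the upper bounds in (i) and (ii). The lower bounds follow from Theorem 1 with $p=1/2$ and $d=cT^{-3/2}$.

In (iii), the convergence to zero follows from (i) and Markov's inequality. For the convergence to one, fix $p<1$ and apply Theorem 1 with $d=1-r_T$, which is admissible for large $T$. Part (iv) follows from Theorem 1 for $p\in(0,1)$, and from the true structure for $p=0$. ∎
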